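\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{A Short Proof of the Convergence Rate of the\\ Robust Partial $p$-Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raghvendra, Shirzadian and Zhang introduced the robust partial $p$-Wasserstein (RPW) metric. They proved that, in $d$ dimensions and up to logarithms, $n$ samples estimate it with error $n^{-1/d}$ if $p\le d/2$ and $n^{-p/(p(d+2)-d)}$ if $p>d/2$. Their proof builds a transport plan on a tuned hierarchy of grids in the second regime and invokes a theorem of Fournier and Guillin in the first. We give one short argument for both regimes. We smooth the empirical distribution into the true one in $O(\log n)$ steps, bound each step by a variance estimate, and add the steps using the triangle inequality of RPW. The argument needs (1) no multi-scale transport plan, (2) no nested partitions, and (3) no known convergence rate. It applies to all distributions on any metric space of covering dimension $d$, and it removes the logarithms from the expected error when $p\ne d/2$.
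\end{abstract}

\section{Introduction}
Let $\mu$ and $\nu$ be probability distributions on a metric space $(\X,c)$ of diameter at most $1$. A \emph{plan} from $\mu$ to $\nu$ is a measure $\gamma$ on $\X\times\X$ whose marginals are at most $\mu$ and $\nu$. For $p\in[1,\infty]$, its cost is $w_p(\gamma):=\|c\|_{L^p(\gamma)}$. The \emph{$\alpha$-partial $p$-Wasserstein distance} $W_{p,\alpha}(\mu,\nu)$ is the infimum of the costs of plans of mass $\alpha$, and $\alpha=1$ gives the $p$-Wasserstein distance $W_p$. For $k\ge0$, \citet{rsz} defined the $(p,k)$-RPW distance
\begin{equation}\label{eq:def}
\Pi_{p,k}(\mu,\nu):=\inf\{\varepsilon\ge0 \mid W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon\}.
\end{equation}

They showed that $\Pi_{p,k}$ is a metric and that an outlier mass of $\delta$ changes it by at most $\delta$. Their main quantitative result (their Theorem~3.7) concerns the empirical distributions $\mu_n$ and $\nu_n$ of $n$ independent samples from $\mu$ and from $\nu$. For $\X\subset\mathbb{R}^d$ and constant $k>0$, it states that with high probability,
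\begin{equation}\label{eq:rate}
|\Pi_{p,k}(\mu,\nu)-\Pi_{p,k}(\mu_n,\nu_n)|=\tilde O(n^{-\theta}),
\qquad
\theta:=\begin{cases}\frac1d, & p\le \frac d2,\\[3pt] \frac{p}{p(d+2)-d}, & p>\frac d2.\end{cases}
\end{equation}
Here $\tilde O$ suppresses powers of $\log n$, and $\theta=1/(d+2)$ for $p=\infty$. When $p>d/2$, this is faster than the worst-case rate $n^{-1/(2p)}$ of $W_p$.

Rates of this kind are usually proved by fixing nested partitions and routing the unmatched mass through their levels \citep{dss,blg,fg,wb}. For $p>d/2$, the proof of \eqref{eq:rate} follows this pattern, with grid sizes chosen to balance the transport cost against the discarded mass. For $p\le d/2$, it quotes the rate of $W_p$ from \citet{fg}. In another direction, \citet{zighem} recently bounded $W_p$ in $\mathbb{R}^d$ using convolutions in place of partitions, again by following the unmatched mass from scale to scale. This suggests a question:

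\medskip
{\it Can both rates in \eqref{eq:rate} be obtained from a transport estimate at a single scale?}

\paragraph{Our Results:} We show that they can. We join $\mu_n$ to $\mu$ by a chain of distributions. Step $j$ splits the space into about $n/4^j$ cells and spreads the mass of each cell according to $\mu$. In expectation, this changes only $O(2^{-j})$ mass. The RPW distance may either discard that mass or move it within its cell, and it pays the lower of the two prices. For example, if $d=p=2$, step $j$ costs at most a constant times
\[
\min\{2^{-j},\ n^{-1/2}\,2^{j/2}\}\le n^{-1/3}.
\]
Summing over the $O(\log n)$ steps gives the rate. We prove the following.
\begin{itemize}
\item {\it Convergence Rate:} The bound \eqref{eq:rate} holds with explicit constants for all $p\in[1,\infty]$, all $k>0$ and all distributions, continuous or not. The space may be Euclidean or any other space of covering dimension $d$. See Theorem~\ref{thm:main}.
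\item {\it Logarithmic Factors:} If $p\neq d/2$, the expected error is $O(n^{-\theta})$. See Appendix~\ref{app:log}.
\end{itemize}
We use no result of \citet{rsz}. In particular, we prove the metric property (Theorem~\ref{thm:metric}), whose triangle inequality we need. For completeness, we also prove their outlier bound (Theorem~\ref{thm:outlier}). Section~\ref{sec:relation} says which ingredients come from earlier work.

\subsection{Notations}
The space $(\X,c)$ is complete and separable (for instance, compact), with diameter at most $1$. All measures and sets are Borel. We abbreviate $\Pi_{p,k}$ to $\Pi$. For $p=\infty$, we set $1/p=0$ and $t^{1/p}=1$. We write $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$. Its mass is $1-\tv{\mu-\nu}$, where $\tv{\mu-\nu}:=\frac12|\mu-\nu|(\X)$.

Scaling a plan down does not increase its cost. Hence $W_{p,\alpha}$ is also the infimum over plans of mass \emph{at least} $\alpha$, and we use this form, which gives $0$ for $\alpha\le 0$. We call $\varepsilon\geq 0$ \emph{feasible} for $(\mu,\nu)$ if it satisfies the condition in \eqref{eq:def}. The value $1$ is always feasible.

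\section{The RPW Metric}\label{sec:metric}
The triangle inequality of $\Pi$ comes from gluing two partial plans, as in \citet{rsz}. Inequality \eqref{eq:glue} below appears earlier in \citet{ncg}.

\begin{theorem}\label{thm:metric}
For all $p\in[1,\infty]$ and $k\ge0$, $\Pi$ is a metric on the probability distributions over $\X$.
\end{theorem}
\begin{proof}
Let $\gamma_1$ be a plan from $\mu$ to $\kappa$ and $\gamma_2$ a plan from $\kappa$ to $\nu$, with masses at least $1-\varepsilon_1$ and $1-\varepsilon_2$. Disintegrate them over the middle point:
\[
\gamma_1=u(y)\,\kappa(\dd y)K_y(\dd x),\qquad \gamma_2=v(y)\,\kappa(\dd y)L_y(\dd z),
\]
where $0\le u,v\le1$ and $K,L$ are probability kernels. The measure $u(y)v(y)\,\kappa(\dd y)K_y(\dd x)L_y(\dd z)$ has mass at least $1-\varepsilon_1-\varepsilon_2$, since $uv\ge u+v-1$. Its $(x,y)$-marginal is at most $\gamma_1$ and its $(y,z)$-marginal is at most $\gamma_2$. So its $(x,z)$-marginal is a plan from $\mu$ to $\nu$, which costs at most $w_p(\gamma_1)+w_p(\gamma_2)$ by Minkowski's inequality. Therefore,
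\begin{equation}\label{eq:glue}
W_{p,1-\varepsilon_1-\varepsilon_2}(\mu,\nu)\le W_{p,1-\varepsilon_1}(\mu,\kappa)+W_{p,1-\varepsilon_2}(\kappa,\nu).
\end{equation}
Thus the sum of feasible values for $(\mu,\kappa)$ and $(\kappa,\nu)$ is feasible for $(\mu,\nu)$, which proves the triangle inequality.

Symmetry and $\Pi(\mu,\mu)=0$ are immediate. For positivity, let $f:\X\to[0,1]$ be $1$-Lipschitz. Every plan $\gamma$ from $\mu$ to $\nu$ of mass at least $1-\varepsilon$ satisfies
\[
\int f\,\dd\mu-\int f\,\dd\nu\le\varepsilon+\int (f(x)-f(y))\,\dd\gamma\le\varepsilon+w_p(\gamma).
\]
By symmetry, $|\int f\,\dd\mu-\int f\,\dd\nu|\le(1+k)\Pi(\mu,\nu)$. These integrals determine a distribution, so $\Pi(\mu,\nu)=0$ implies $\mu=\nu$.
\end{proof}

The next lemma gives the two prices mentioned in the introduction. It is the only other transport estimate needed for the convergence rate.

\begin{lemma}\label{lem:step}
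Let $\mu,\nu$ be probability distributions and let $t:=\tv{\mu-\nu}$.
\begin{itemize}
\item[(a)] $\Pi(\mu,\nu)\le t$.
\item[(b)] If $k>0$, and $\mu$ and $\nu$ give equal mass to each cell of a finite partition of $\X$ into cells of diameter at most $r$, then $\Pi(\mu,\nu)\le \frac rk\,t^{1/p}$.
\end{itemize}
\end{lemma}
\begin{proof}
Leaving $\lambda:=\mu\wedge\nu$ in place is a plan of mass $1-t$ and cost $0$, so $t$ is feasible. In case (b), the remainders $\mu-\lambda$ and $\nu-\lambda$ have equal mass in each cell. Couple them inside each cell where this mass is positive, using their normalized product. This extends the plan to one of mass $1$ and cost at most $rt^{1/p}$, so $\frac rk t^{1/p}$ is feasible.
\end{proof}

\section{Robustness Properties}
Section~\ref{sec:outlier} treats outliers. Section~\ref{sec:sampling}, which does not depend on it, proves the convergence rate.

\subsection{Robustness to Outliers}\label{sec:outlier}
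The statement and the argument here are those of \citet[Theorem 3.1]{rsz}.

\begin{theorem}\label{thm:outlier}
Let $\mu,\nu,\nu'$ be probability distributions, let $\delta\in(0,1)$, and put $\tilde\nu:=(1-\delta)\nu+\delta\nu'$. For all $p\in[1,\infty]$ and $k\ge0$,
\[
\Pi(\mu,\nu)-\delta\le\Pi(\mu,\tilde\nu)\le(1-\delta)\Pi(\mu,\nu)+\delta .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step}(a) gives $\Pi(\nu,\tilde\nu)\le\delta$, and the lower bound follows from the triangle inequality. Next, let $\varepsilon\le1$ be feasible for $(\mu,\nu)$ and put $\varepsilon':=(1-\delta)\varepsilon+\delta\ge\varepsilon$. Multiplying plans by $1-\delta$ shows that $W_{p,1-\varepsilon'}(\mu,\tilde\nu)\le W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon'$. So $\varepsilon'$ is feasible for $(\mu,\tilde\nu)$.
\end{proof}

\subsection{Robustness to Sampling}\label{sec:sampling}
The dimension enters only through the following assumption, in which $A,d>0$ are constants.
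\begin{itemize}
\item[(D)] For every real $m\ge1$, $\X$ has a partition into at most $m$ cells of diameter at most $Am^{-1/d}$.
\end{itemize}
Every $\X\subset\mathbb{R}^d$ of diameter at most $1$ satisfies (D) with $A=2\sqrt d$: enclose it in a unit cube and cut each side into $\lfloor m^{1/d}\rfloor\ge m^{1/d}/2$ equal parts.

Fix $p\in[1,\infty]$, $k>0$ and $n\ge1$. Let $\theta$ be as in \eqref{eq:rate}, and let $h:=\lceil\log_4n\rceil$. By the triangle inequality,
\begin{equation}\label{eq:two}
|\Pi(\mu,\nu)-\Pi(\mu_n,\nu_n)|\le\Pi(\mu,\mu_n)+\Pi(\nu,\nu_n),
\end{equation}
so it is enough to compare one distribution with its own sample.

\begin{lemma}\label{lem:mean}
Under (D), every probability distribution $\mu$ on $\X$ satisfies
\[
\E\,\Pi(\mu,\mu_n)\le 2(h+1)\,(A/k)^{d\theta}\,n^{-\theta}.
\]
\end{lemma}

\begin{proof}
{\bf The chain.} Put $r_j:=A(4^j/n)^{1/d}$. For $0\le j<h$, use (D) to fix a partition $\G_j$ into at most $n/4^j$ cells of diameter at most $r_j$. These partitions need not be related to each other. Let $\G_h:=\{\X\}$, whose cell has diameter at most $A\le r_h$. Define
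\begin{equation}\label{eq:chain}
\rho_0:=\mu_n,\qquad \rho_{j+1}:=\sum_{Q\in\G_j,\ \mu(Q)>0}\rho_j(Q)\,\mu(\,\cdot\mid Q)\qquad(0\le j\le h).
\end{equation}
Almost surely no mass is lost in the omitted cells, because no sample falls in a $\mu$-null cell of $\G_0$ and $\rho_j\ll\mu$ for $j\ge1$. Hence $\rho_j$ and $\rho_{j+1}$ are probability distributions that give equal mass to each cell of $\G_j$, and $\rho_{h+1}=\mu$.

{\bf The mass changed by a step.} We claim that
\begin{equation}\label{eq:tv}
\E\tv{\rho_j-\mu}\le2^{-j}\qquad(0\le j\le h+1).
\end{equation}
This is trivial for $\rho_0$ and $\rho_{h+1}$, so consider $\rho_{j+1}$ with $0\le j<h$. Each update in \eqref{eq:chain} is a deterministic linear map that fixes $\mu$. Therefore $\rho_j$, like $\mu_n$, is an average of $n$ independent random distributions with mean $\mu$, one for each sample. In particular, $\rho_j(Q)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\mu(Q)$, so its variance is at most $\mu(Q)/n$. On each cell of $\G_j$, the measure $\rho_{j+1}$ is a multiple of $\mu$. By Cauchy--Schwarz,
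\[
\E\tv{\rho_{j+1}-\mu}=\frac12\sum_{Q\in\G_j}\E|\rho_j(Q)-\mu(Q)|
\le\frac12\sum_{Q\in\G_j}\sqrt{\frac{\mu(Q)}n}\le\frac12\sqrt{\frac{|\G_j|}n}\le2^{-j-1}.
\]

{\bf The cost of a step.} By \eqref{eq:tv}, $\E\tv{\rho_j-\rho_{j+1}}\le2^{1-j}$. Lemma~\ref{lem:step} and the concavity of $t^{1/p}$ then give\footnote{All variables here are measurable. Moving each sample by at most $r$ changes $\mu_n$ by at most $r/k$ in $\Pi$, and $\rho_1,\dots,\rho_{h+1}$ depend only on the numbers of samples in the cells of $\G_0$.}
\[
\E\,\Pi(\rho_j,\rho_{j+1})\le\min\Big\{2^{1-j},\ \frac{r_j}k\,2^{(1-j)/p}\Big\}.
\]
Put $a:=\frac Ak n^{-1/d}$ and $s:=\frac2d-\frac1p$. The triangle inequality yields
\begin{equation}\label{eq:sum}
\E\,\Pi(\mu,\mu_n)\le2\sum_{j=0}^h e_j,\qquad e_j:=\min\{2^{-j},\ a2^{js}\}.
\end{equation}
If $p\le d/2$, then $s\le0$ and $e_j\le a$. If $p>d/2$, then $s>0$ and $e_j^{1+s}\le(2^{-j})^s\cdot a2^{js}=a$. Since $d\theta$ equals $1$ in the first case and $1/(1+s)$ in the second, we always have $e_j\le a^{d\theta}=(A/k)^{d\theta}n^{-\theta}$.
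\end{proof}

To pass to high probability, we use the bounded differences inequality of \citet{mcd}. It states that if a measurable function $F$ of $n$ independent variables changes by at most $1/n$ whenever one variable is changed, then $\Pr[F\ge\E F+t]\le e^{-2nt^2}$ for all $t>0$.

\begin{theorem}\label{thm:main}
Assume (D), and let $p\in[1,\infty]$, $k>0$, $n\ge 1$ and $\eta\in(0,1)$. For any probability distributions $\mu,\nu$ on $\X$, with probability at least $1-\eta$,
\[
|\Pi_{p,k}(\mu,\nu)-\Pi_{p,k}(\mu_n,\nu_n)|\le4\big(\lceil\log_4n\rceil+1\big)(A/k)^{d\theta}\,n^{-\theta}+\sqrt{\frac{2\ln(2/\eta)}n}.
\]
In particular, for every constant $C>0$, the bound \eqref{eq:rate} holds with probability at least $1-n^{-C}$.
\end{theorem}
\begin{proof}
Changing one sample changes $\mu_n$ by at most $1/n$ in total variation. By Lemma~\ref{lem:step}(a) and the triangle inequality, it changes $\Pi(\mu,\mu_n)$ by at most $1/n$. So $\Pi(\mu,\mu_n)$ exceeds its mean by $\sqrt{\ln(2/\eta)/(2n)}$ with probability at most $\eta/2$, and the same holds for $\Pi(\nu,\nu_n)$. The stated inequality now follows from \eqref{eq:two} and Lemma~\ref{lem:mean}. Finally, $1/\theta=\max\{d,\ d+2-d/p\}\ge2$, so for $\eta=n^{-C}$ the square root is also $\tilde O(n^{-\theta})$.
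\end{proof}

\paragraph{Other diameters.} On a space of diameter $\Delta$, \citet{rsz} replace $k\varepsilon$ by $k\Delta\varepsilon$ in \eqref{eq:def}. This is the RPW distance for the metric $c/\Delta$, so all three theorems apply to it.

\section{Relation to Other Proofs}\label{sec:relation}
We compare our argument with the original proof, which is the only earlier proof of \eqref{eq:rate} that we know, and with the closest arguments for $W_p$.

\paragraph{The original proof.} \citet{rsz} bound the excess mass of a grid by separating sparse cells from dense ones and applying Chernoff and union bounds. For $p>d/2$, they then match residual mass on $O(\log\log n)$ aligned grids of side lengths $n^{-\alpha_i}$, where
\[
\alpha_i=\frac1d-\frac{2p}{d^2}\,\beta\Big(1-\Big(\frac d{2p}\Big)^i\Big),\qquad
\beta=\frac{\log n}{(p+\frac{2p}d-1)\log n-p}.
\]
For $p\le d/2$, they rely on \citet{fg}. In our proof, a variance bound replaces the sparse and dense cases, and there is no residual mass to follow. The chain \eqref{eq:chain} depends on neither $p$ nor $k$, so nothing is tuned, and both regimes are read off from \eqref{eq:sum}. At the single value $p=d/2$, our expectation bound has a factor $\log n$ where \citet{fg} give $(\log n)^{1/p}$. This does not affect \eqref{eq:rate}.

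\paragraph{Nested partitions.} The Cauchy--Schwarz estimate for the sampling error on a partition goes back at least to \citet{dudley}, as does the exponent $1/(d+2)$ for the L\'evy--Prokhorov distance. Spreading the mass of each cell according to $\mu$ is a device of \citet[Lemma~2 of the arXiv version]{dss}. For nested dyadic cubes, our $\rho_j$ are their interpolating measures, and the plan in Lemma~\ref{lem:step}(b) is their transport between consecutive levels. They concatenate these transports into a Markov chain and analyze its first move. \citet{blg} instead add the scales by the triangle inequality of $W_p$. Both they and \citet{wb} treat general metric spaces by first constructing nested partitions, and both bound the mean and the deviation separately, as we do. Used as black boxes, such bounds on $W_p$ cannot give a rate better than $n^{-1/(2p)}$. To obtain \eqref{eq:rate} for $p>d/2$ from them, one must reopen the construction and stop it at a suitable level.

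\paragraph{Convolutions.} \citet{zighem} also passes from fine to coarse scales without nested partitions. At each scale, that proof removes the common mass, convolves both remainders, and records the distance already travelled in a modified cost. It is set in $\mathbb{R}^d$ and concerns $W_p$.

\medskip
Our contribution consists of two observations. First, applying the triangle inequality in $\Pi$ itself lets every step choose between discarding and transporting, so no stopping level is needed. Second, the update \eqref{eq:chain} preserves the variance bound $\mu(Q)/n$ for every set $Q$, so the partitions need not be nested.

\section{Conclusion}
We derived the convergence rate of the $(p,k)$-RPW distance from its triangle inequality, a single-scale transport estimate and a variance bound. Only the triangle inequality and Lemma~\ref{lem:step} enter the estimates. The same rate therefore holds, subject to measurability, for every metric on distributions that is bounded by both the total variation distance and $W_p/k$. Our bound is a worst-case one, and we have not studied how it improves for distributions with regular densities or for well-separated $\mu$ and $\nu$.

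\begin{thebibliography}{9}

\bibitem[Boissard and Le~Gouic(2014)]{blg}
E.~Boissard and T.~Le~Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50(2):539--563, 2014.

\bibitem[Dereich et~al.(2013)]{dss}
S.~Dereich, M.~Scheutzow, and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(4):1183--1203, 2013. arXiv:1108.5346.

\bibitem[Dudley(1969)]{dudley}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40(1):40--50, 1969.

\bibitem[Fournier and Guillin(2015)]{fg}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

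\bibitem[Nietert et~al.(2023)]{ncg}
S.~Nietert, R.~Cummings, and Z.~Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.

\bibitem[Raghvendra et~al.(2024)]{rsz}
S.~Raghvendra, P.~Shirzadian, and K.~Zhang. A new robust partial $p$-Wasserstein-based metric for comparing distributions. In \emph{International Conference on Machine Learning}, 2024. arXiv:2405.03664.

\bibitem[Weed and Bach(2019)]{wb}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25(4A):2620--2648, 2019.

\bibitem[Zighem(2026)]{zighem}
A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

\end{thebibliography}

\appendix
\section{Additional Details for Section~\ref{sec:sampling}}\label{app:log}
The following refinement is not needed for \eqref{eq:rate}.

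\begin{lemma}
Suppose that $p\ne d/2$, so that $s=\frac2d-\frac1p\ne0$. Then the factor $h+1=\lceil\log_4n\rceil+1$ in Lemma~\ref{lem:mean} and Theorem~\ref{thm:main} can be replaced by $2+(1-2^{-|s|})^{-1}$.
\end{lemma}
\begin{proof}
Put $b:=a^{d\theta}$. We bound the sum in \eqref{eq:sum} by geometric series. If $s<0$, then $b=a$ and $\sum_je_j\le b/(1-2^{s})$. If $s>0$, then $a=b^{1+s}$. The terms with $2^{-j}\le b$ sum to at most $2b$. The other terms have $2^j<1/b$, so they sum to at most $ab^{-s}/(1-2^{-s})=b/(1-2^{-s})$.
\end{proof}

For example, if $d=p=2$ and $k$ is constant, the error is $O(n^{-1/3})$ with probability at least $1-n^{-C}$, for every constant $C$.

\end{document}
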